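# Improving agents make convex concepts learnable in high dimension: least effort and the limits of conservative classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of learning with improvements asks whether classification becomes easier when agents can make small, real changes to their features in order to be accepted. For rich concept classes, the general guarantees known so far need a number of samples exponential in the dimension $d$. We study all convex concepts in $\mathbb R^d$, which need $\exp(\Omega(\sqrt d))$ samples in standard PAC learning even for Gaussian data. Suppose that a rejected agent moves to the nearest accepted point whenever that point is within distance $r$. We prove that $\exp(\tilde O(d/r^2))$ samples then suffice under every unknown isotropic log-concave distribution, with a convex classifier and under random label noise. This is quasi-polynomial when $r$ is any fixed fraction of a typical agent's norm. For Gaussian data we show that the sample complexity is $\exp(\tilde\Theta(\sqrt d/r))$, and we give a polynomial-time algorithm that works for some $r=o(\sqrt d)$. Two features of earlier work provably rule out such gains. At $r=\sqrt d/10$, conservative classifiers need $\exp(\Omega(d))$ samples, and under worst-case tie-breaking every learner needs $\exp(\Omega(\sqrt d))$.

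## 1 Introduction

Consider a lender who describes each applicant by several hundred numbers. A creditworthy profile has to satisfy many unknown linear requirements, so the creditworthy profiles form a convex set. Learning this set is out of reach: even for Gaussian applicants it takes $\exp(\Omega(\sqrt d))$ examples [KOS08]. But the lender may not need to learn it. Once a rule is published, rejected applicants can pay down a debt or add to their savings. It is enough that good applicants can reach the accepted region, and that those who reach it are good when they arrive.

Attias et al. [ABN+25] formalized this as *PAC learning with improvements*. Sharma and Sun [SS25] gave two geometric results in this model. When agents can move within Euclidean balls, memorizing the positive examples learns any concept, but the sample must cover the positive population by balls, which typically costs $\exp(\Omega(d))$. Under isotropic log-concave distributions they obtain polynomial sample complexity, even with noise, for a single homogeneous halfspace. Both learners are *conservative*: they accept no truly negative point.

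This leaves a basic question open. Can a small ability to improve make a statistically intractable high-dimensional class tractable? We show that it can, for all convex concepts and all isotropic log-concave distributions.

Our positive results assume that an agent takes the cheapest route to acceptance, as is standard in strategic classification [HMPW16]. The loss in [ABN+25, SS25] instead lets the agent choose the most harmful accepted point within reach. We prove that our results are false for that loss, and also false for conservative classifiers. The table shows the case of Gaussian data, $r=\sqrt d/10$ and a small constant error.

| Setting | Samples for convex concepts |
|---|---|
| No movement, or movement that only games the classifier | $\exp(\Omega(\sqrt d))$ |
| Improvements, conservative classifier | $\exp(\Omega(d))$ |
| Improvements, worst-case tie-breaking | $\exp(\Omega(\sqrt d))$ |
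| Improvements, least effort | $\mathrm{poly}(d)$, in polynomial time |

### 1.1 Contributions

- **Proper learning under log-concave distributions.** Our main result, Theorem 3.1, learns all convex concepts from $\exp(\tilde O(d/r^2))$ noisy examples under any unknown isotropic log-concave distribution. The learner builds a convex set whose *nearest points* are truly positive for most agents, and then translates it at random. This learner is not computationally efficient.

- **The optimal exponent and an efficient algorithm for Gaussian data.** In Section 4 we reduce the exponent to $\tilde O(\sqrt d/r)$. For fixed error and $r\gtrsim\sqrt{d/\log d}$, a ball in a subspace found by principal component analysis suffices.

- **Lower bounds.** In Section 5 we show that the exponent $\sqrt d/r$ is necessary. We also prove the lower bounds for conservative classifiers and for worst-case tie-breaking.

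### 1.2 Related work

The closest works are [ABN+25, SS25]. We also build on the literature on learning convex sets [KOS08, Vem10], selective classification [GKKM20], and the geometry of log-concave measures [KL22, Kla23, KL25, BK25]. Appendix A gives a fuller account, including the origin of each borrowed idea.

## 2 Model

Agents are points of $\mathbb R^d$, where $d\ge3$. They are drawn from a log-concave distribution $\mathcal D$ that is *isotropic*, meaning that it has mean $0$ and covariance $I$. A typical agent therefore has norm about $\sqrt d$. The truly positive points form an unknown closed convex set $K$. A classifier is a closed set $H$ of accepted points, and it is *proper* if $H$ is convex. We write $B$ for the closed Euclidean unit ball.

The improvement set of $x$ is $x+rB$. The reaction set of [ABN+25, SS25] is

$$\Delta^{\rm wc}_H(x)=\begin{cases}H\cap(x+rB)&\text{if }x\notin H\text{ and this set is nonempty},\\ \{x\}&\text{otherwise.}\end{cases}$$

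The *least-effort* reaction set $\Delta_H(x)$ consists of the points of $\Delta_H^{\rm wc}(x)$ nearest to $x$. These are best responses for the utility $\mathbf 1_H(x')-|x-x'|/r$. We define

$$\mathrm{Loss}(H,K)=\Pr_{x\sim\mathcal D}\big[\exists x'\in\Delta_H(x):\ \mathbf 1_H(x')\ne\mathbf 1_K(x')\big],$$

and we define $\mathrm{Loss}^{\rm wc}\ge\mathrm{Loss}$ in the same way from $\Delta_H^{\rm wc}$. If $H$ is convex and nonempty, each $x$ has a unique nearest point $\pi_H(x)\in H$, and

$$\mathrm{Loss}(H,K)\le\Pr[\pi_H(x)\notin K]+\Pr[x\in K,\ \mathrm{dist}(x,H)>r].\tag{1}$$

The learner sees independent examples $(x,y)$, where $x\sim\mathcal D$ and $y$ is $\mathbf 1_K(x)$ flipped with a known probability $\nu<1/2$. It never observes an agent moving. Our algorithms use labels only through the weights

$$\omega=\frac{y-\nu}{1-2\nu},\qquad \mathbb E[\omega\mid x]=\mathbf 1_K(x),\qquad|\omega|\le\frac1{1-2\nu}.$$

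A learner has *error $\varepsilon$* if, for every admissible $\mathcal D$ and $K$, its expected loss is at most $\varepsilon$. The expectation is over the sample and the learner's coins. Markov's inequality converts this into the usual PAC guarantee. In upper bounds we take $\varepsilon\le1/10$ and prove error $O(\varepsilon)$, which suffices after rescaling $\varepsilon$.

Throughout, $\ell=\log(d/\varepsilon)$, $\gamma$ is the standard Gaussian measure, and $Z\sim\gamma$ is independent of everything else. The letters $c,C$ denote positive absolute constants that may change from line to line. We use three facts about an isotropic log-concave vector $X$ in $\mathbb R^d$.

- **(F1)** [LV07] For a unit vector $w$, the density of $\langle w,X\rangle$ is at most $1$. Both $\Pr[|\langle w,X\rangle|>t]$ and $\Pr[|X|>t\sqrt d]$ are at most $e^{1-t}$.
- **(F2)** (The slicing theorem [KL25].) The projection of $X$ onto any $k$-dimensional subspace has density at most $C^k$.
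- **(F3)** [BK25, Theorem 1.5 and Corollary 1.6] If $\varphi:\mathbb R^d\to[0,\infty)$ is convex and positively homogeneous, then $\mathbb E\varphi(Z)\le C\log d\cdot\mathbb E\varphi(X)$.

## 3 Proper learning under log-concave distributions

**Theorem 3.1.** *Let $1\le r\le\sqrt d$. There is a proper learner that has error $\varepsilon$ for all closed convex $K$ and all isotropic log-concave $\mathcal D$, and whose sample size is at most*

$$\frac1{(1-2\nu)^2}\exp\Big(C\,\frac d{r^2}\log^{13}\frac d\varepsilon\Big).$$

The difficulty is that moving agents land on the boundary of $H$. This boundary has probability zero under $\mathcal D$, so ordinary accuracy says nothing about it. We begin with a lemma that controls where agents land.

### 3.1 Convex sets whose nearest points are safe

In the next lemma, think of $P$ as the population and of $Q$ as a source of points that are almost always positive. The two measures may be mutually singular.

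**Lemma 3.2 (Projection lemma).** *Let $P,Q$ be probability measures on $\mathbb R^d$, and let $R,\eta,\tau,\delta>0$. There is a closed convex set $H_0\ni0$ with the following properties.*

1. *$Q(H_0)\ge1-\delta R^2/(\tau\eta^2)$.*
2. *Every closed convex $L\ni0$ with $Q(L)\ge1-\delta$ satisfies*
$$P\{y:\ |y|\le R,\ \mathrm{dist}(\pi_{H_0}(y),L)>\eta\}\le\tau.$$

*Proof.* Start with $H=\mathbb R^d$. While some $L$ violates property 2 for $H$, replace $H$ by $H'=H\cap L$. We bound the number of steps using the agents' squared effort,

$$\Phi(H)=\int_{|y|\le R}\mathrm{dist}(y,H)^2\,dP(y).$$

Since $0\in H$ throughout, $0\le\Phi\le R^2$. Since $\pi_{H'}(y)\in H$, the obtuse-angle property of projection onto $H$ gives

$$|y-\pi_{H'}(y)|^2\ge|y-\pi_H(y)|^2+|\pi_H(y)-\pi_{H'}(y)|^2.$$

The last term is at least $\mathrm{dist}(\pi_H(y),L)^2$, because $\pi_{H'}(y)\in L$. Thus each step raises $\Phi$ by more than $\tau\eta^2$, and there are at most $R^2/(\tau\eta^2)$ steps. Each step removes $Q$-measure at most $\delta$. Let $H_0$ be the final set. ∎

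### 3.2 The distribution of positive agents

Let $p=\mathcal D(K)$. Let $\mu$ be $\mathcal D$ conditioned on $K$. It is log-concave, and we denote its mean by $b$ and its covariance by $\Sigma$.

**Lemma 3.3.** *Suppose that $p\ge\varepsilon$, and put $\eta_0=c\varepsilon/\log d$.*

1. *$|b|\le C\ell$ and $(\varepsilon^2/12)I\preceq\Sigma\preceq C\ell^2I$.*
2. *$K-b\supseteq2\eta_0B$. Moreover, a centered Gaussian $W$ with covariance at most $\Sigma$ satisfies $\Pr[W\notin Ct\log d\cdot(K-b)]\le e^{-t^2}$ for $t\ge1$.*
3. *The covariance $\Sigma_E$ of the projection of $\mu$ onto a $k$-dimensional subspace $E$ satisfies $\det\Sigma_E\ge\varepsilon^2c^k$.*

*Proof.* We have $\mu\le\mathcal D/\varepsilon$. By (F1), every one-dimensional marginal of $\mu$ has tails at most $e^{1-t}/\varepsilon$, and hence second moment at most $C\ell^2$. Its density is at most $1/\varepsilon$, so its variance is at least $\varepsilon^2/12$. This proves part 1.

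The point $b$ lies in the interior of $K$, so $\varphi(z)=\inf\{s>0:\Sigma^{1/2}z\in s(K-b)\}$ is finite, convex and positively homogeneous. For $X_+\sim\mu$, the vector $\Sigma^{-1/2}(X_+-b)$ is isotropic and log-concave, and $\varphi\le1$ on it. By (F3), $\mathbb E\varphi(Z)\le C\log d$.

The function $\varphi$ is a supremum of linear functions $\langle w,\cdot\rangle$. Each of them satisfies $|w|/\sqrt{2\pi}=\mathbb E\langle w,Z\rangle_+\le\mathbb E\varphi(Z)$. So $\varphi$ is $C\log d$-Lipschitz, and with part 1 this gives the ball in part 2. Jensen's inequality gives $\mathbb E\varphi(\Sigma^{-1/2}W)\le\mathbb E\varphi(Z)$, and Gaussian concentration gives the tail bound.

By (F2), the projection of $\mu$ onto $E$ has density at most $C^k/\varepsilon$, and hence entropy at least $\log(\varepsilon/C^k)$. Its entropy is also at most $\frac12\log((2\pi e)^k\det\Sigma_E)$. This proves part 3. ∎

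**Preprocessing.** All our algorithms first estimate $\mathbb E\omega$, $\mathbb E\omega x$ and $\mathbb E\omega xx^{\mathsf T}$ from $\mathrm{poly}(d/\varepsilon)/(1-2\nu)^2$ examples. By Chebyshev's inequality, the estimates have any prescribed inverse-polynomial accuracy with probability $1-\varepsilon$. We condition on this event.

If the estimate of $p$ is at most $2\varepsilon$, we publish $H=\emptyset$, whose loss is $p\le3\varepsilon$. Otherwise $p\ge\varepsilon$, and we obtain $\hat b$ and $\hat\Sigma$ with

$$|\hat b-b|\le\eta_0/d,\qquad\|\hat\Sigma-\Sigma\|\le\varepsilon^2/(24d).\tag{2}$$

In particular $\Sigma/2\preceq\hat\Sigma\preceq2\Sigma$. Also $2\hat b-b\in K$ by Lemma 3.3, and averaging this point with $K$ gives

$$K-\hat b\ \supseteq\ \tfrac12(K-b)\ \supseteq\ \eta_0B.\tag{3}$$

We need one tool from density estimation. Its proof combines known estimates for log-concave measures and is given in Appendix B.

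**Lemma 3.4.** *For $U\ge1$ and $0<\delta<1/2$ there is a finite family $\mathcal N$ of densities on $\mathbb R^d$, with*

$$\log|\mathcal N|\le\exp\big(CU^2\log^5(dU/\delta)\big),$$

*that has the following property. If $X$ has a log-concave density, $|\mathbb EX|\le U$ and $\mathrm{Cov}X\preceq U^2I$, then the law of $X+Z$ is within total variation distance $\delta$ of a member of $\mathcal N$.*

### 3.3 Our algorithm

We first explain the plan. Lemma 3.2 needs a known population, but we can estimate $\mathcal D$ only after adding Gaussian noise. We cannot add noise to the agents, so we add it to the classifier. The identity

$$\pi_{H_0+W}(x)=\pi_{H_0}(x-W)+W\tag{4}$$

says that agents facing $H_0+W$ behave like noisy agents facing $H_0$. The translation $W$ may be long, but by Lemma 3.3 it usually lies in a small multiple of $K$. A small contraction therefore absorbs it.

We now fix the parameters. Translate coordinates so that $\hat b=0$. Let $\Gamma$ be obtained from $\hat\Sigma$ by replacing each eigenvalue $\lambda$ with $\min(1,\kappa\lambda)$, where $\kappa$ is a large absolute constant. Then

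$$(\varepsilon^2/24)I\preceq\Gamma\preceq I,\qquad\Gamma\preceq2\kappa\Sigma,\qquad\Sigma\preceq C\ell^2\Gamma,\qquad\det\Gamma\ge\varepsilon^2.\tag{5}$$

The first three statements follow from (2) and Lemma 3.3(1). For the last, let $E$ be spanned by the eigenvectors of $\hat\Sigma$ with eigenvalue below $1/\kappa$. Then $\det\Gamma\ge(\kappa/2)^{\dim E}\det\Sigma_E$, and Lemma 3.3(3) applies.

Let $X\sim\mathcal D$ and $X_+\sim\mu$. By (F1), we may choose $R=C\ell\sqrt d\ge2\sqrt d$ so that $\Pr[|X|+|Z|>R]\le\varepsilon^3$. Put

$$\alpha=\frac r{3R},\qquad\eta=\alpha\eta_0,\qquad s=\frac{1-2\alpha}{1+\alpha},\qquad\delta=\Big(\frac\varepsilon d\Big)^{C_1},\qquad\sigma=\frac\alpha{C_2\ell^2}.$$

First choose the absolute constant $C_1$ so that $\delta\le\varepsilon^2$ and $2\delta R^2/(\varepsilon^2\eta^2)\le\varepsilon$. Then choose the absolute constant $C_2\ge1$ so that $W\sim N(0,\sigma^2\Gamma)$ satisfies

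$$\Pr[W\notin\alpha K]\le\delta.\tag{6}$$

This is possible by (3), (5) and Lemma 3.3(2). Let $\rho$ be the law of $X+\sigma Z$, and let $\rho_+$ be the law of $X_++W$, with independent summands.

> **Algorithm 1: Intersect and translate**
>
> 1. Preprocess, and move the origin to $\hat b$.
> 2. From fresh examples, find $\hat\rho$ and $\hat\rho_+$ within total variation distance $\delta$ of $\rho$ and $\rho_+$.
> 3. Let $Q$ be the law of $sY$ for $Y\sim\hat\rho_+$. Obtain $H_0$ from Lemma 3.2, applied to $P=\hat\rho$ and $Q$ with parameters $R,\eta,\varepsilon^2,2\delta$.
> 4. Draw a single $W\sim N(0,\sigma^2\Gamma)$ and publish $H=H_0+W$.

*Proof of Theorem 3.1.* We bound the cost of Step 2, and then the two terms in (1).

**Sample size.** By (2), (5) and Lemma 3.3(1), both $X/\sigma$ and $\Gamma^{-1/2}X_+/\sigma$ satisfy the hypotheses of Lemma 3.4 with

$$U=C\ell/\sigma=O(\ell^4\sqrt d/r).$$

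Undoing these known linear maps, we obtain for each of $\rho$ and $\rho_+$ a known family $\mathcal N$ that contains a $\delta/5$-approximation to it.

We select from $\mathcal N$ by the minimum-distance method [Yat85, DL01]. Estimate the probability of each of the at most $|\mathcal N|^2$ sets $A=\{q>q'\}$, where $q,q'\in\mathcal N$, to within $\delta/5$. The member of $\mathcal N$ that best matches these estimates in maximum norm is within $3\delta/5+2\delta/5$ of the truth.

We have $\rho(A)=\mathbb E\mathbf 1_A(X+\sigma Z)$ and $\rho_+(A)=\mathbb E[\omega\mathbf 1_A(X+W)]/\mathbb E\omega$. By Hoeffding's inequality,

$$O\Big(\frac{\log(|\mathcal N|/\varepsilon)}{\varepsilon^2\delta^2(1-2\nu)^2}\Big)$$

examples suffice with probability $1-\varepsilon$. This is the claimed sample size, since $\log(dU/\delta)=O(\ell)$. From now on we condition on the success of Step 2, and probabilities are over the agent and $W$.

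**Accepted agents are truly positive.** Let $L=(1-2\alpha)K$. By (6), $X_++W\in(1+\alpha)K$ with probability at least $1-\delta$, so $Q(L)\ge1-2\delta$. Consider the set

$$\mathcal B=\{y:\mathrm{dist}(\pi_{H_0}(y),L)>\eta\}.$$

Lemma 3.2 gives $\rho(\mathcal B)\le\varepsilon^2+\delta+\varepsilon^3\le3\varepsilon^2$. By (5), the density of $W$ is at most $1/\varepsilon$ times the density of $\sigma Z$. As $W$ is symmetric, $\Pr[X-W\in\mathcal B]\le3\varepsilon$.

Suppose that $X-W\notin\mathcal B$ and $W\in\alpha K$. Since $\eta B\subseteq\alpha K$, identity (4) gives

$$\pi_H(X)\in(1-2\alpha)K+\alpha K+\alpha K=K.$$

So the first term in (1) has expectation at most $3\varepsilon+\delta$.

**Positive agents can reach acceptance.** The vector $Y=X_+-W$ has law $\rho_+$. Since $\rho_+\le\rho/\varepsilon^2$, we have $\Pr[|Y|>R]\le\varepsilon$. Lemma 3.2 gives $Q(H_0)\ge1-\varepsilon$, so $\Pr[sY\notin H_0]\le\varepsilon+\delta$.

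Outside these two events, the point $sY+W$ belongs to $H$, and its distance from $X_+$ is $(1-s)|Y|\le3\alpha R=r$. So the second term in (1) has expectation at most $2\varepsilon+\delta$.

Adding the failure probabilities of Steps 1 and 2, the expected loss is $O(\varepsilon)$. ∎

### 3.4 Comparison with strategic classification

The gain comes from the improvements being real. If movement leaves an agent's true label unchanged, then the accepted agents are exactly those in $H+rB$, and the strategic loss is the ordinary classification error of that set. A strategic learner is therefore a standard PAC learner. For Gaussian data it needs $\exp(\Omega(\sqrt d))$ examples [KOS08], whatever the value of $r$.

## 4 Learning optimally and efficiently from Gaussian data

In this section $\mathcal D=\gamma$. We preprocess as before, so that $p\ge\varepsilon$, but we do not move the origin. We use two standard facts.

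- Conditioning a Gaussian with covariance at most $I$ on an event of probability $q$ moves its mean by at most $\sqrt{2\log(1/q)}$.
- By Gaussian isoperimetry, if $\gamma(A)\ge\varepsilon$, then all but an $\varepsilon$ fraction of agents are within distance $2\sqrt{2\log(1/\varepsilon)}$ of $A$.

### 4.1 Sample complexity upper bound

**Theorem 4.1.** *If $C\sqrt{\log(1/\varepsilon)}\le r\le\sqrt d$, then convex concepts can be properly learned under $\gamma$ with error $\varepsilon$ from $(1-2\nu)^{-2}\exp(C\ell^2\sqrt d/r)$ examples.*

*Proof.* The idea is to give Lemma 3.2 a better source $Q$. We use conditional means of positive agents, which lie in $K$ by convexity.

Let $\alpha=cr/\sqrt d$ for a small $c$, and let $\delta$ be a large constant power of $\varepsilon/d$. Let $X,Y$ be jointly Gaussian, each with law $\gamma$, with $\mathbb EXY^{\mathsf T}=(1-\alpha)I$. Define

$$q(y)=\Pr[X\in K\mid Y=y],\qquad G(y)=\mathbb E[X\mathbf 1_K(X)\mid Y=y],\qquad m(y)=G(y)/q(y).$$

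Then $m(y)\in K$ and $|m(y)-(1-\alpha)y|\le\sqrt{2\log(1/q(y))}$.

The degree-$n$ Hermite coefficients of $q$ and $G$ are $(1-\alpha)^n$ times those of $\mathbf 1_K$ and $x\mathbf 1_K$. So truncation at degree $n_0=O(\ell/\alpha)$ has $L^2$ error at most $\delta/2$. At most $(d+1)^{n_0+1}$ coefficients remain. Each has an unbiased one-sample estimator with second moment at most $(2n_0+1)/(1-2\nu)^2$. With the stated number of examples we thus obtain, with probability $1-\varepsilon$, estimates satisfying

$$\mathbb E_Y\big[(\hat q-q)^2+|\hat G-G|^2\big]\le\delta^2.$$

Call $y$ *accurate* if this integrand is at most $\delta$ at $y$. The inaccurate points have measure at most $\delta$.

Let $S=\{y:\hat q(y)\ge\varepsilon/4,\ |y|\le2\sqrt d\}$. We have $\gamma(q\ge\varepsilon/2)\ge\varepsilon/2$ and $\gamma(|y|>2\sqrt d)\le e^{-d/2}\le\varepsilon/8$. Hence $\gamma(S)\ge\varepsilon/4$. For accurate $y\in S$ we have $q(y)\ge\varepsilon/8$, and $\hat m=\hat G/\hat q$ satisfies

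$$|\hat m(y)-m(y)|\le(4/\varepsilon)\sqrt\delta\,(1+|m(y)|)\le\alpha\eta_0.$$

Put $T(y)=\hat b+(1-2\alpha)(\hat m(y)-\hat b)$. For accurate $y\in S$, (3) gives

$$T(y)\in L:=\hat b+(1-\alpha)(K-\hat b),$$

and the bounds above give $|T(y)-y|\le C(\alpha\sqrt d+\sqrt{\log(1/\varepsilon)})\le r/2$.

Let $Q$ be the law of $T(Y)$ given $Y\in S$, so that $Q(L)\ge1-4\delta/\varepsilon$. Apply Lemma 3.2, with $\hat b$ in place of the origin, to $P=\gamma$ and $Q$ with parameters $3\sqrt d,\ \alpha\eta_0,\ \varepsilon,\ 4\delta/\varepsilon$. Publish the resulting set $H$.

All but a $2\varepsilon$ fraction of agents project into $L+\alpha\eta_0B\subseteq K$. Also $Q(H)\ge1/2$, so the points within $r/2$ of $H$ have measure at least $\varepsilon/8-\delta\ge\varepsilon/10$. By isoperimetry, all but an $\varepsilon$ fraction of agents are within $r$ of $H$. Now apply (1). ∎

### 4.2 A polynomial-time algorithm

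> **Algorithm 2: A ball in a subspace**
>
> 1. Preprocess. Set $\alpha=r/(10\sqrt d)$ and $\lambda=d^{-1/4}$.
> 2. Let $V$ be spanned by the eigenvectors of $\hat\Sigma$ with eigenvalue at least $1-2\lambda$.
> 3. Publish $H=\hat b+\{z\in V:|z|\le(1-3\alpha)\sqrt d\}$.

**Theorem 4.2.** *If $C\sqrt{d\log(1/\varepsilon)/\log d}\le r\le\sqrt d$, then convex concepts can be properly learned under $\gamma$ with error $\varepsilon$ using $\mathrm{poly}(d,1/(1-2\nu))$ examples and time.*

*Proof.* We analyze Algorithm 2. We show that $V$ has small codimension, and that the section $K_0=\{z\in V:b+z\in K\}$ contains a large ball and has noticeable measure. A slight dilation of $K_0$ then contains almost all of the Gaussian mass of $V$. Note that the hypothesis forces $d$ to be large and $\varepsilon\ge d^{-1/C^2}$. We write $\pi_V$ for orthogonal projection onto $V$.

**The codimension is small.** On $V^\perp$, the eigenvalues $s_i$ of the covariance of $\mu$ are at most $1-\lambda$. Hence

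$$\log(1/\varepsilon)\ge\mathrm{KL}(\mu\|\gamma)\ge\tfrac12\sum_i(s_i-1-\log s_i)\ge\tfrac14\lambda^2\dim V^\perp,$$

and so $\dim V^\perp\le4\sqrt d\log(1/\varepsilon)$.

**The section contains a large ball.** By Caffarelli's contraction theorem [Caf00], $\mu$ is the law of $T(Z)$ for a Lipschitz map $T:\mathbb R^d\to K$ whose Jacobian $J$ is symmetric with $0\preceq J\preceq I$. For a unit vector $v\in V$, the Gaussian Poincaré inequality gives

$$1-3\lambda\le v^{\mathsf T}\Sigma v\le\mathbb E|J(Z)v|^2\le\mathbb E\langle v,J(Z)v\rangle.$$

Therefore $\mathbb E|(I-J(Z))v|^2\le\mathbb E\langle v,(I-J(Z))v\rangle\le3\lambda$.

Let $R=\frac14\sqrt{\log d}$. The density of $Z+tv$ relative to $\gamma$ has $L^2(\gamma)$ norm $e^{t^2/2}$. By Cauchy–Schwarz,

$$|\mathbb ET(Z+Rv)-b-Rv|\le\int_0^R\mathbb E|(I-J(Z+tv))v|\,dt\le Re^{R^2/2}\sqrt{3\lambda}\le\eta_0.$$

So $b+Rv/2$ is the midpoint of $\mathbb ET(Z+Rv)\in K$ and a point of $b+\eta_0B\subseteq K$. Thus $K_0$ contains the ball of radius $R/2$ in $V$.

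**The section has noticeable measure.** For $u\in V^\perp$ let $\psi(u)=\log\Pr[u+\pi_VZ\in K]$. This function is concave by Prékopa's theorem. The projection of $\mu$ onto $V^\perp$ has density $e^\psi/p$ relative to the Gaussian. Relative entropy is nonnegative, so the mean of $\psi$ under this projection is at least $\log p$. By Jensen's inequality, $\psi(\pi_{V^\perp}b)\ge\log p$. Equivalently, $\Pr[\pi_V(X-b)\in K_0]\ge p\ge\varepsilon$ for $X\sim\gamma$.

**Bounding the loss.** Let $z=\pi_V(X-\hat b)$. By isoperimetry, with probability $1-\varepsilon$ the distance from $z$ to $K_0$ is at most $2\sqrt{2\log(1/\varepsilon)}+1\le\alpha R/2$. In that case $z\in(1+\alpha)K_0$. With probability $1-\varepsilon$, both $\big||z|-\sqrt d\big|$ and $|\pi_{V^\perp}(X-\hat b)|$ are at most $d^{1/3}\le\alpha\sqrt d$. On these two events,

$$\pi_H(X)=\hat b+(1-3\alpha)\sqrt d\,\frac z{|z|}\in\hat b+(1-\alpha)K_0\subseteq K,$$

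where the last inclusion uses $\hat b-b\in\alpha(K-b)$. Moreover $|X-\pi_H(X)|\le5\alpha\sqrt d\le r$. Now apply (1). ∎

## 5 Sample complexity lower bounds

In this section $d$ is sufficiently large, $\mathcal D=\gamma$ is known, labels are noiseless, and learners may be improper and randomized.

### 5.1 The dependence on the radius

**Theorem 5.1.** *For $0\le r\le c\sqrt d$, learning convex concepts with error $1/40$ requires $\exp(c\sqrt d/\max(r,1))$ examples.*

*Proof.* We use a Poisson version of Nazarov's random polytope [Naz03], as in [KOS08]. We choose its scale so that no short move escapes the facets that the learner has not seen.

Let $r_1=\max(r,1)$ and $t^2=\sqrt d/(200r_1)$. We may assume that $t$ exceeds a large constant. Let $\bar\Phi$ be the Gaussian upper tail function, and put $N=1/\bar\Phi(t)\le Cte^{t^2/2}$. Draw a Poisson process on $\mathbb R^d$ with intensity $N\gamma$. Say that a point $g$ of the process *cuts* $z$ if $\langle g,z\rangle>t\sqrt d$, and let $K$ be the set of uncut points.

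The expected number of points cutting $z$ is $N\bar\Phi(t\sqrt d/|z|)$. Since $|(\log\bar\Phi)'|\le2t$ near $t$, this number lies in $[1/2,2]$ whenever $\big||z|-\sqrt d\big|\le21r_1$.

Suppose that the sample is $x_1,\dots,x_m$ with $m\le e^{t^2/8}$, and let $x$ be a test agent. Let $\mathcal G$ be the event that $\big||x|-\sqrt d\big|\le20$ and $|x+x_i|\le1.5\sqrt d$ for all $i$. Then $\Pr[\mathcal G]\ge0.99$.

Condition on $x$, the $x_i$, the learner's coins, and all points of the process that cut some $x_i$. These determine $H$. They also determine the destination $x'$ of $x$ once we fix a rule for ties, and fixing a rule can only lower the loss. On $\mathcal G$ we have $|x'+x_i|\le\sqrt{3d}$. So the number of unrevealed points cutting $x'$ is Poisson with mean at least

$$\frac12-N\sum_i\gamma\{g:\langle g,x'+x_i\rangle>2t\sqrt d\}\ge\frac12-mNe^{-2t^2/3}\ge\frac14.$$

Thus on $\mathcal G$, an accepted agent is a false positive with conditional probability at least $1/5$. A rejected agent in $K$ is always an error. The expected loss is therefore at least

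$$\tfrac15\Pr[\mathcal G,\ x\in K]\ge\tfrac15\cdot0.99\,e^{-2}>\tfrac1{40}.$$

Some fixed target attains this average. ∎

Together with Theorem 4.1, this determines the logarithm of the Gaussian sample complexity up to a factor $O(\log^2d)$, for fixed small error and $C\le r\le c\sqrt d$.

### 5.2 Conservative classifiers

**Proposition 5.2.** *Let $r\le\sqrt d/4$. Suppose that a learner has error $1/10$ and, for every convex $K$, outputs $H\subseteq K$ with probability at least $9/10$. Then it uses $m\ge e^{d/8}/2$ examples.*

*Proof.* Run the learner with target $\mathbb R^d$, and draw an independent $x\sim\gamma$. With probability at least $0.9-o(1)$, we have $|x|>\frac34\sqrt d$ and $H$ contains a point within $r$ of $x$. That point lies outside the halfspace $K_x=\{z:\langle z,x/|x|\rangle\le\sqrt d/2\}$.

The targets $K_x$ and $\mathbb R^d$ label the sample differently with probability at most $me^{-d/8}$. Hence $0.1\ge0.9-o(1)-me^{-d/8}$. ∎

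In particular, memorization and the convex hull of the positive examples both need exponentially many samples. Algorithms 1 and 2 do better because they may accept negative points that few agents visit.

### 5.3 Worst-case tie-breaking

**Theorem 5.3.** *Let $Cd^{1/4}\le r\le\sqrt d/10$. A learner with $\mathbb E\,\mathrm{Loss}^{\rm wc}\le10^{-5}$ for all convex targets uses at least $\exp(r^2/(60\sqrt d))$ examples.*

*Proof.* Here is the idea. If the target lies in a ball and agents near its surface can reach $H$, then agents slightly further inside have effort to spare. They can spend it on crossing a facet that the learner has never seen.

Write $x=(x_1,\bar x)$ with $\bar x\in\mathbb R^n$ and $n=d-1$. Let $s^2=r^2/(3\sqrt d)$, which exceeds a large constant. For a standard Gaussian $g\in\mathbb R^n$, define

$$K_0=\{x:|x_1|\le1,\ |\bar x|\le\sqrt n\},\qquad K_g=K_0\cap\{x:\langle g,\bar x\rangle\le s\sqrt n/2\}.$$

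Suppose that $m\le e^{s^2/20}$. The probability that $K_0$ and $K_g$ disagree on one of $m+1$ independent Gaussian points is at most

$$\Pr[|g|^2>2n]+(m+1)e^{-s^2/16}\le10^{-5}.$$

Let $H$ be the learner's output on the sample labeled by $K_0$. Then $H$ is independent of $g$, and

$$\mathbb E\,\mathrm{Loss}^{\rm wc}(H,K_g)\le2\cdot10^{-5}.\tag{7}$$

Let $A$ be the set of $y\in K_0$ such that $|\bar y|\ge\sqrt n-10$ and $H\cap K_0$ contains a point within $r$ of $y$. For $y\in A$, fix such a point $z(y)$. An agent in $K_g$ that cannot reach $H\cap K_0$ is an error. Also $\gamma(K_0)\ge0.34$ and $\Pr[|\bar y|<\sqrt n-10]\le0.02$. So (7) implies $\mathbb E\gamma(A)\ge1/4$.

**A coupling.** Let $u\in\mathbb R^n$ and $x_1,y_1\in\mathbb R$ be fresh standard Gaussians. Let $\theta=\arcsin(s/\sqrt n)$ and $\kappa=1-1/\sqrt n$, and put

$$\bar y=u\cos\theta+g\sin\theta,\qquad\xi=-u\sin\theta+g\cos\theta,\qquad\bar x=\kappa u.$$

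Then $y\sim\gamma$, and $y,\xi,x_1,H$ are independent. The agent $x$ is independent of $(g,H)$. Setting $\beta=1-\kappa\cos\theta\in[1/\sqrt n,2/\sqrt n]$, we have

$$g=\bar y\sin\theta+\xi\cos\theta,\qquad\bar x=(1-\beta)\bar y-\kappa\xi\sin\theta.$$

When $y\in A$, write $z=z(y)$ and $v=(1-\beta)\bar y-\bar z$. With probability at least $\frac14\cdot\frac14\cdot\frac12=\frac1{32}$, all of the following hold:

$$y\in A,\qquad1<|x_1|\le2,\qquad\langle\xi,\bar z\rangle\ge-2\sqrt n,\quad\langle\xi,v\rangle\ge-2|v|,\quad|\xi|^2\le2n.$$

We claim that $x$ is an error on this event.

**The point $z$ is a false positive.** We have $\langle\bar y,\bar z\rangle\ge|\bar y|(|\bar y|-r)\ge0.8n$. Hence $\langle g,\bar z\rangle\ge(0.8s-2)\sqrt n>s\sqrt n/2$, so $z\in H\setminus K_g$.

**The agent $x$ can reach $z$.** Since $|\bar z|\le\sqrt n$ and $|\bar y|\ge\sqrt n-10$,

$$|v|^2=(1-\beta)|\bar y-\bar z|^2+\beta|\bar z|^2-\beta(1-\beta)|\bar y|^2\le(1-\beta)r^2+44.$$

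In particular $|v|\le\sqrt n/4$. Therefore

$$|x-z|^2\le9+|v|^2+\frac{4s|v|}{\sqrt n}+2s^2\le r^2-\frac{r^2}{\sqrt d}+3s^2=r^2.$$

Finally, $x\notin K_g$ because $|x_1|>1$. If $x\in H$, it is a false positive. If not, it may move to $z$. This proves the claim.

The density of $x$ relative to $\gamma$ has squared $L^2(\gamma)$ norm $(1-(1-\kappa^2)^2)^{-n/2}\le9$. By Cauchy–Schwarz, the expected loss under $\gamma$ is at least $(1/32)^2/9>10^{-4}$. This contradicts (7). ∎

Theorem 5.1 also applies to $\mathrm{Loss}^{\rm wc}$. Use it for $r\le d^{1/3}$, and use Theorem 5.3 for larger $r$. It follows that under the loss of [ABN+25, SS25], convex concepts need $\exp(\Omega(d^{1/6}))$ examples at *every* radius $r\le\sqrt d/10$.

## 6 Conclusion

Agents who can move a small fraction of their norm reduce the sample complexity of convex concepts from $\exp(\Omega(\sqrt d))$ to quasi-polynomial, and to polynomial for Gaussian data. To obtain this gain, the learner must control where agents go and tolerate false positives elsewhere.

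Two questions remain. For general log-concave data, we leave the exponent between $\sqrt d/r$ and $d/r^2$, up to logarithmic factors. We also do not know whether the polynomial bound of Theorem 4.2 extends to all isotropic log-concave distributions, even if only samples are counted.

## A Additional related work

- **Learning with improvements.** Attias et al. [ABN+25] learn intersection-closed classes of finite VC dimension. Convex sets are intersection-closed but have infinite VC dimension. The halfspace result of [SS25] attains exactly the Bayes error under Massart noise, with angular improvement sets. Ours covers a far larger class, but has error $\varepsilon$ and assumes a known, uniform noise rate. Ashkezari and Ben-David [AB26] study the online problem. Shrivastava et al. [SAR+26] study real improvements in response to linear classifiers.

- **Learning convex sets.** Klivans, O'Donnell and Servedio [KOS08] show that the standard Gaussian problem has sample complexity $\exp(\tilde\Theta(\sqrt d))$ at constant error. The case $r=0$ of Theorem 5.1 is theirs. Vempala [Vem10] finds the relevant directions of a convex concept from the covariance of its positive examples, as Algorithm 2 does. The analysis of Algorithm 2 is related to the sharp thresholds under dilation in [DNS22] and to the stability of Caffarelli's theorem [DF17].

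- **Selective and randomized classifiers.** Repeatedly excluding a region on which some plausible target disagrees is the idea behind the Rejectron algorithm [GKKM20]. In Lemma 3.2 the test points move after each exclusion, which is why we measure progress by squared effort. Randomized classifiers for strategic agents are studied in [BG20].

- **Log-concave measures.** Appendix B uses the heat-flow map of Kim and Milman [KM12]. Controlling the derivative of such a transport by covariance estimates follows Mikulincer and Shenfeld [MS24]. Bounds on cumulants and Appell polynomials, of which Lemma B.1 is an elementary case, are central to recent work on the KLS conjecture [BaK26, BKL26]. We need only the earlier polylogarithmic estimates.

## B Proof of Lemma 3.4

We transport a Gaussian to the smoothed distribution by a map with small higher derivatives. We then truncate the Hermite expansion of this map and take a net of polynomials. We use two published results.

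- **(F4)** [Kla23, Theorem 1.3] Suppose that a probability density is $e^{-u^2|x|^2/2}$ times a log-concave function, and that its covariance is $A$. Then its Poincaré constant is at most $\sqrt{\|A\|}/u$, and $\sqrt{\|A\|}\le1/u$.
- **(F5)** [KL22, Lemma 5.2, combined with Kla23, Theorem 1.2] If $X$ is isotropic and log-concave and $0<u\le c/\log d$, then $\Pr[\|\mathrm{Cov}(X\mid Z+uX)\|\ge2]\le e^{-c/u^2}$.

For a map $F:\mathbb R^d\to\mathbb R^d$, let $\|\nabla^jF\|$ be the operator norm of its $j$th derivative as a linear map from the Euclidean space $(\mathbb R^d)^{\otimes j}$ to $\mathbb R^d$. Operator norms are submultiplicative under composition and tensor products.

**Lemma B.1.** *Let $Y$ be a bounded random vector with Poincaré constant at most $\lambda^2$, and let $m(\theta)=\mathbb E[Ye^{\langle\theta,Y\rangle}]/\mathbb Ee^{\langle\theta,Y\rangle}$. Then $\|\nabla^jm(0)\|\le j!\,\lambda^{j+1}$ for all $j\ge1$.*

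*Proof.* Let $A_j(x)$ be the $j$th derivative at $\theta=0$ of $e^{\langle\theta,x\rangle}/\mathbb Ee^{\langle\theta,Y\rangle}$. For a symmetric $j$-tensor $T$ with slices $T_1,\dots,T_d$,

$$\mathbb E\langle T,A_j(Y)\rangle=0,\qquad\partial_i\langle T,A_j\rangle=j\langle T_i,A_{j-1}\rangle.$$

Since $A_0=1$, induction and the Poincaré inequality give $\|\langle T,A_j(Y)\rangle\|_{L^2}\le j!\lambda^j|T|$. For a unit vector $w$, the number $\langle w,\nabla^jm(0)T\rangle$ is the covariance of $\langle T,A_j(Y)\rangle$ with $\langle w,Y\rangle$. The latter has variance at most $\lambda^2$, so Cauchy–Schwarz finishes the proof. ∎

**Lemma B.2.** *Let $X$ be isotropic and log-concave with $|X|\le M$. Let $U\ge1$, $0<\zeta<1/2$ and $\Lambda=\log(dUM/\zeta)$. There are maps $F,\Psi:\mathbb R^d\to\mathbb R^d$ such that $F(Z)$ has the law of $Z+UX$, $\Psi$ is a polynomial of degree at most $CU^2\Lambda^4$, and $\mathbb E|F(Z)-\Psi(Z)|^2\le\zeta^2$.*

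*Proof.* Let $v_u(y)=\mathbb E[X\mid Z+uX=y]$. Since $X$ is bounded, this field is smooth, with spatial derivatives bounded for $u\in[0,U]$. The density $p_u$ of $Z+uX$ satisfies $\partial_up_u+\mathrm{div}(p_uv_u)=0$. Hence the flow defined by $\partial_uF_u=v_u\circ F_u$ and $F_0(z)=z$ sends $\gamma$ to $p_u$. We take $F=F_U$.

**Derivatives of the flow.** Let $a(u,y)=\|\mathrm{Cov}(X\mid Z+uX=y)\|^{1/2}$. By (F4), $a\le\min(M,1/u)$, and the conditional law has Poincaré constant at most $\lambda^2=a/u$. Changing $y$ by $h$ tilts this law by $\theta=uh$. Since $u\lambda\le1$, Lemma B.1 gives

$$\|\nabla^jv_u(y)\|\le j!\,u^j\lambda^{j+1}\le j!\,a(u,y).$$

Fix $z$ and $k$, and define

$$I(z)=\int_0^Ua(u,F_u(z))\,du,\qquad s=\tfrac14e^{-I(z)},\qquad g(u)=\sum_{j=1}^k\|\nabla^jF_u(z)\|\frac{s^j}{j!}.$$

As long as $g<1$, the Faà di Bruno formula gives

$$g(u)\le G(u):=s+\int_0^ua(t,F_t(z))\frac{g(t)}{1-g(t)}\,dt.$$

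While $G\le1/2$ we have $(\log G-G)'\le a$, and hence $G\le se^{I(z)+1/2}<1/2$. By continuity, $G<1/2$ on all of $[0,U]$. Thus

$$\|\nabla^kF(z)\|\le k!\,\big(4e^{I(z)}\big)^k.\tag{8}$$

**Bounding $I$.** We always have $I\le1+\log(UM)$. Let $u_0=c_0/\Lambda$ for a small constant $c_0$. Consider the set of times $u\le u_0$ at which $a(u,F_u(Z))\ge\sqrt2$. By (F5), Fubini's theorem and Markov's inequality, its length is at most $1/M$, except with probability $Me^{-c/u_0^2}$. When its length is at most $1/M$, we have $I\le3+\log(U/u_0)$.

Take $k=\lceil\log(2d/\zeta^2)\rceil=O(\Lambda)$. By (8), the Hilbert–Schmidt norm of $\nabla^kF$ satisfies

$$\mathbb E|\nabla^kF(Z)|_{\rm HS}^2\le d\,(k!)^2\Big[(81U/u_0)^{2k}+Me^{-c/u_0^2}(4eUM)^{2k}\Big]\le2d\,(81kU/u_0)^{2k}.$$

The second inequality holds for small $c_0$, because $M(4eUM)^{2k}\le e^{C\Lambda^2}$.

**Truncation.** Let $F^{=n}$ be the degree-$n$ Hermite component of $F$. The left side above equals $\sum_nn(n-1)\cdots(n-k+1)\,\mathbb E|F^{=n}(Z)|^2$. So the components of degree above $k+e(81kU/u_0)^2=O(U^2\Lambda^4)$ have total squared norm at most $2de^{-k}\le\zeta^2$. Let $\Psi$ be the sum of the remaining components. ∎

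*Proof of Lemma 3.4.* Let $\zeta=\delta/3$. Write $X$ as an affine image of an isotropic vector, and condition that vector on having norm at most $\sqrt{d/\zeta}$. This changes its law by at most $\zeta$ in total variation. The conditioned vector is log-concave and has mean of norm at most $\sqrt2$. Its covariance lies between $I/48$ and $2I$, where the lower bound uses (F1).

So $X$ is within total variation distance $\zeta$ of $m+SX_1$, where $|m|\le3U$, $\|S\|\le2U$, and $X_1$ is isotropic and log-concave with $|X_1|\le14\sqrt{d/\zeta}$.

Apply Lemma B.2 to $X_1$ with $4U$ in place of $U$. Let $S_1=S/(4U)$, and let $Z'$ be another standard Gaussian. Then

$$m+S_1F(Z)+\big(\tfrac14I-S_1S_1^{\mathsf T}\big)^{1/2}Z'$$

has the law of $m+SX_1+Z/2$. It is within $\zeta$ in $L^2$ of a polynomial map of $(Z,Z')$ that has degree at most $n_0=CU^2\log^4(dU/\delta)$ and $L^2$ norm at most $CU\sqrt d$.

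These polynomial maps form a ball in a Euclidean space of dimension at most $d(2d+1)^{n_0}$. The ball has a $\zeta$-net whose cardinality has logarithm at most

$$d(2d+1)^{n_0}\log(CU\sqrt d/\zeta)\le\exp\big(CU^2\log^5(dU/\delta)\big).$$

Let $\mathcal N$ consist of the laws of the members of this net, each convolved with $N(0,\frac34I)$. Two Gaussians with covariance $\frac34I$ have total variation distance at most the distance between their means. So some member of $\mathcal N$ is within $2\zeta$ of the law of $m+SX_1+Z$, and hence within $3\zeta=\delta$ of the law of $X+Z$. ∎
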